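# On the central limit theorem for a renormalized sample correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem of Jiang, Zhu and Li for linear spectral statistics of a renormalized sample correlation matrix, when $p/n\to c\in(0,\infty]$. One exact identity for the trace of the resolvent yields the mean, the covariance and asymptotic normality, for finite and infinite $c$ together. The absence of outlying eigenvalues comes out as a consequence. The proof needs only a finite fourth moment, allows $p$ to grow arbitrarily fast, and applies to smooth test functions.

## 1. Introduction

Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ be a sample from the independent components model
$$\mathbf y=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf x,$$
in which the coordinates of $\mathbf x$ are i.i.d. and standardized. Put $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$, $N=n-1$ and $\boldsymbol\Phi=\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$. The sample covariance and correlation matrices are
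$$\mathbf S_n=\frac1N\mathbf Y\boldsymbol\Phi\mathbf Y^\top,\qquad \mathbf R_n=\mathbf D_n^{1/2}\mathbf S_n\mathbf D_n^{1/2},\qquad \mathbf D_n=(\operatorname{diag}\mathbf S_n)^{-1}.$$

The spectrum of $\mathbf R_n$ is well understood when $p/n\to c\in(0,\infty)$. For diagonal $\boldsymbol\Sigma$, Jiang (2004) obtained the Marčenko–Pastur (MP) law, and Gao et al. (2017) obtained the central limit theorem (CLT) for linear spectral statistics (LSS). Yin, Zheng and Zou (2023) treated correlated populations, and Li et al. (2024) treated heavy tails.

For $p\gg n$, most work concerns covariance matrices; see Bai and Yin (1988), Bao (2015), Chen and Pan (2015) and Qiu, Li and Yao (2023). Jiang, Zhu and Li (2025), cited below as JZL, introduced the renormalized correlation matrix
$$\mathbf B_n=\sqrt{\frac pN}\Big(\frac1p\boldsymbol\Phi\mathbf Y^\top\mathbf D_n\mathbf Y\boldsymbol\Phi-\boldsymbol\Phi\Big).$$
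Their main result is a CLT for its LSS when $p/n\to c\in(0,\infty]$, $p\asymp n^t$ with $t\ge1$, and the entries have $2t+2$ moments. Their proof follows the scheme of Bai and Silverstein (2004). It truncates the data, bounds the extreme eigenvalues, applies a martingale CLT, evaluates products of conditional expectations of resolvents, proves tightness, and computes the mean separately.

This paper proves that theorem, under weaker assumptions, from the identity (10) below. The identity expresses the centered trace of the resolvent through $p$ small quadratic forms, and its coefficient is bounded away from zero for every sample. Its expectation bounds the bias. Multiplied by $e^{i\tau L}$, where $L$ is the statistic, it gives a differential equation for the characteristic function of $L$ that contains both the mean and the variance. A second identity, (17), removes the self-normalization. Finally, the CLT applied to a cutoff function excludes outliers.

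Several ideas are borrowed. The closest argument is that of Guédon et al. (2014), who build on Lytova and Pastur (2009) and Shcherbina (2011). They treat sums of independent rank-one matrices by a leave-one-out variance bound and a differential equation for the characteristic function, and we use both devices. Their theorem does not apply here: it requires a bounded dimension ratio, sign-symmetric vectors and a fourth-moment bound on quadratic forms, and it leaves the mean uncomputed. The Helffer–Sjöstrand formula was used for LSS by Najim and Yao (2016), among others. Excluding outliers with a smooth test function is an idea of Haagerup and Thorbjørnsen (2005). Bounding a factor of the self-consistent equation by its imaginary part is a familiar device for Wigner matrices.

Section 2 states the results, Section 3 records the consequence for testing independence, and Section 4 contains all proofs.

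## 2. Main Results

### 2.1. Preliminaries

**Assumption 2.1.** The entries of $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)=(x_{ij})$ are i.i.d. copies of a fixed real random variable with mean $0$, variance $1$ and fourth moment $\kappa<\infty$.

**Assumption 2.2.** $\boldsymbol\Sigma$ is diagonal and positive definite.

**Assumption 2.3.** $n\to\infty$ and $p/n\to c\in(0,\infty]$.

Write
$$c_N=p/N,\qquad a=c_N^{-1/2},\qquad a_0=\lim a=c^{-1/2}\in[0,\infty),\qquad I=[a_0-2,a_0+2].$$
Let $\mathbf r_k\in\mathcal H=\mathbf 1_n^\perp$ be the $k$th row of $\mathbf X$, centered at its average and scaled to unit length. The vectors $\mathbf r_k$ are i.i.d., and
$$\mathbf B_n=a\sum_{k=1}^p\mathbf r_k\mathbf r_k^\top-a^{-1}\boldsymbol\Phi. \tag{1}$$
If a row is constant, its correlations are undefined, and we draw $\mathbf r_k$ independently and uniformly from the unit sphere of $\mathcal H$. When $p\asymp n^t$, the probability that any row is constant tends to zero.

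The MP law with ratio $a^2$, transported by $x\mapsto(x-1)/a$, is
$$F^{c_N}(dx)=f^{c_N}(x)\,dx+(1-c_N)_+\,\delta_{-1/a}(dx),\qquad f^{c_N}(x)=\frac{\sqrt{(4-(x-a)^2)_+}}{2\pi(1+ax)}.$$
Let $s(z)=\int(x-z)^{-1}F^{c_N}(dx)$ be its Stieltjes transform. The measure $(1+ax)F^{c_N}(dx)$ is the semicircle law centered at $a$. Its Stieltjes transform $w$ therefore satisfies
$$w=a+(1+az)s,\qquad z=a-w-1/w,\qquad |w|<1. \tag{2}$$
It follows that $1+az=(1-aw)(w-a)/w$ and, with $w_i=w(z_i)$,
$$s=\frac{w}{1-aw}=-\frac1{z+w},\qquad w=\frac s{1+as},\qquad w'=\frac{w^2}{1-w^2},\qquad \frac{w_1-w_2}{z_1-z_2}=\frac{w_1w_2}{1-w_1w_2}. \tag{3}$$
Both $s$ and $w$ depend on $n$ through $a$. We write $F^c$ and $s_c$ for $F^{c_N}$ and $s$ with $a_0$ in place of $a$.

### 2.2. The extreme eigenvalues of $\mathbf B_n$

We have $\mathbf B_n\mathbf 1_n=0$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathbf B_n$ on $\mathcal H$. By (1), $\lambda_j=-1/a$ for $j>p$.

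**Theorem 2.4.** *Under Assumptions 2.1–2.3, for every open interval $U\supset I$,*
$$\mathbb P(\lambda_1,\dots,\lambda_{N\wedge p}\in U)\to1.$$

### 2.3. CLT for LSS of $\mathbf B_n$

Define
$$L_n(f)=\operatorname{tr}f(\mathbf B_n)-f(0)-N\int f\,dF^{c_N}=\sum_{j\le N\wedge p}f(\lambda_j)-N\int f(x)f^{c_N}(x)\,dx. \tag{4}$$
The two expressions agree because the atom of $NF^{c_N}$ has mass $(N-p)_+$. Put
$$\gamma_j(f)=\frac1\pi\int_0^\pi f(a_0+2\cos\theta)\cos j\theta\,d\theta,\qquad \mu(f)=\sum_{j\ge1}\gamma_{2j}(f)-2\gamma_2(f).$$

**Theorem 2.5.** *Suppose Assumptions 2.1–2.3 hold. Let $f_1,\dots,f_k$ be real Borel functions on $\mathbb R$ that are $C^\infty$ on an open interval containing $I$. Then $(L_n(f_i)-\mu(f_i))_{i\le k}$ converges weakly to a centered Gaussian vector $(X_{f_i})_{i\le k}$ with*
$$\operatorname{Cov}(X_f,X_g)=2\sum_{j\ge2}j\,\gamma_j(f)\gamma_j(g).$$

JZL express the centering and the covariance by contour integrals. Their statistic is
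$$G_n(f)=\operatorname{tr}f(\mathbf B_n)-n\int f\,dF^{c_N}+\frac1{2\pi i}\oint_{\mathcal C}f(z)\Theta_n(z)\,dz.$$
Here, with $c_n=p/n$ and $\Lambda=(1+az)/a^2$,
$$\Theta_n=h_nd_n\Big\{ag_n^2(2s^2-s')+\frac{ag_n}{1+az}+\frac nNg_ns\Big\}-\frac1{z(1+az)}-\frac{a^{-3}}{\Lambda-l_n/(as)}, \tag{5}$$
$$h_n=\Big(1+as+\frac{1-c_n}\Lambda\Big)^{-1},\qquad g_n=-\frac{as\Lambda+1-c_n}{c_n},\qquad d_n=-\frac{c_ns}{h_n(a^{-1}-s\Lambda/l_n)},$$
$$l_n=\frac{h_n}{c_n}\Big[1+\frac1{as}\Big\{c_n+\frac{c_n(1-c_n)}\Lambda+(c_n-1)as\Big\}\Big].$$
The contour $\mathcal C$ is fixed and positively oriented. It surrounds $0$ and the support of $F^c$, and does not pass through $-\sqrt c$.

**Corollary 2.6** (JZL, Theorems 2.7 and 2.8). *Suppose Assumptions 2.1–2.3 hold, and let the real functions $f_1,\dots,f_k$ extend analytically to $\mathcal C$ and its interior. Then $G_n(f_i)=L_n(f_i)-\mu(f_i)+o(1)$, so $(G_n(f_i))_{i\le k}$ converges weakly to $(X_{f_i})_{i\le k}$. Moreover, for disjoint contours $\mathcal C_1,\mathcal C_2$ of the same kind,*
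$$\operatorname{Cov}(X_f,X_g)=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f(z_1)g(z_2)\,\mathcal K(z_1,z_2)\,dz_2\,dz_1,$$
$$\mathcal K=2\Big[\frac{s_c'(z_1)s_c'(z_2)}{\{s_c(z_1)-s_c(z_2)\}^2}-\frac1{(z_1-z_2)^2}\Big]-\frac{2s_c'(z_1)s_c'(z_2)}{\{1+a_0s_c(z_1)\}^2\{1+a_0s_c(z_2)\}^2}.$$

**Remark 1.** Formula (5) corrects a misprint. In the last denominator, JZL print $as/l_n$ instead of $l_n/(as)$. With the printed expression, $G_n(f)$ diverges for $f(x)=x$ and $c=\infty$. The corrected expression has the limit that JZL state for $c=\infty$. Both facts are checked in Section 4.7.

**Remark 2.** If $c\ge1$, then $I$ contains $0$ and the support of $F^c$. If $c<1$, the points $0$ and $-\sqrt c$ may lie outside $I$. Analyticity at these points serves only to write point evaluations as residues in $G_n(f)$, and Theorem 2.5 assumes nothing there.

## 3. Application of the CLT to a hypothesis test

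To test whether the population correlation matrix is $\mathbf I_p$, JZL use $T=\operatorname{tr}\mathbf B_n^2$. For $f(x)=x^2$ we have $\int f\,dF^{c_N}=1$, $\gamma_2(f)=1$, and $\gamma_j(f)=0$ for $j>2$. Under Assumptions 2.1–2.3, Theorem 2.5 thus gives
$$\tfrac12(T-n+2)\xrightarrow{d}\mathcal N(0,1).$$
Their test therefore has the correct asymptotic level under a fourth moment, however fast $p$ grows. For this particular statistic, Chen, Pan and Wang (2026) also treat regularly varying tails.

## 4. Proofs

### 4.1. Notations

For nonreal $z$, let $\mathbf Q=\boldsymbol\Phi(\mathbf B_n-z)^{-1}\boldsymbol\Phi$ be the resolvent on $\mathcal H$. Define $\mathbf Q_k$ in the same way after deleting the $k$th summand of (1). Put
$$m=\frac{\operatorname{tr}\mathbf Q}N,\quad m_k=\frac{\operatorname{tr}\mathbf Q_k}N,\quad q_k=\mathbf r_k^\top\mathbf Q_k\mathbf r_k,\quad v=\frac1p\sum_k\mathbf r_k^\top\mathbf Q\mathbf r_k,\quad M=N(m-s),$$
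$$\xi_k=\frac{1+aq_k}{1+am_k}-1=a\,\mathbf r_k^\top\mathbf A_k\mathbf r_k,\qquad \mathbf A_k=\frac{\mathbf Q_k-m_k\boldsymbol\Phi}{1+am_k}.$$
The matrix $\mathbf A_k$ is symmetric, traceless and independent of $\mathbf r_k$. Primes denote $z$-derivatives, $\mathbb E_k$ integrates over $\mathbf r_k$ alone, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm. The rank-one formula gives
$$\mathbf Q=\mathbf Q_k-\frac{a\mathbf Q_k\mathbf r_k\mathbf r_k^\top\mathbf Q_k}{1+aq_k},\qquad \mathbf r_k^\top\mathbf Q\mathbf r_k=\frac{q_k}{1+aq_k},\qquad N(m_k-m)=\frac{aq_k'}{1+aq_k}. \tag{6}$$

Let $z$ range over a bounded set and put $\eta=|\Im z|$. For two variables, $\eta$ is the smaller of the two values. We write $V_1\lesssim V_2$ if $|V_1|\le K\eta^{-\ell}V_2$, where $\ell$ is an absolute constant and $K$ is nonrandom and independent of $n$ and $z$.

Each of $s,w,m,m_k,q_k,v,\mathbb Ev$ is the Stieltjes transform $\sigma$ of a probability measure. Any such $\sigma$ satisfies $|\sigma|\le\eta^{-1}$, $|\sigma'|\le\eta^{-2}$ and $\Im\sigma/\Im z\ge|\sigma|^2$. The last inequality gives $|a+1/\sigma|\ge\eta$. Since $(1+a\sigma)^{-1}=1-a/(a+1/\sigma)$, we get $|1+a\sigma|^{\pm1}\le1+a/\eta$. Also, the imaginary part of $z=a-w-1/w$ gives $1-|w|^2\ge\eta|w|$. Hence
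$$\|\mathbf A_k\|,\ \|\mathbf A_k'\|,\ \frac1{1+a\sigma},\ \frac1{1+\xi_k},\ \frac1{1-|w|}\ \lesssim1,\qquad |\sigma-1/w|=|\sigma+w+z-a|\ge\eta. \tag{7}$$

We use three standard tools.

**(ES)** The inequality of Efron and Stein (1981). Let $V,V_1,\dots,V_p$ be square-integrable functions of $p$ independent variables, with $V_k$ not depending on the $k$th. Then $\mathbb E|V-\mathbb EV|^2\le\sum_k\mathbb E|V-V_k|^2$.

**(BS)** A special case of Bai and Silverstein (1998, Lemma 2.7). If $\mathbf u$ has i.i.d. centered real entries, then $\mathbb E|\mathbf u^\top\mathbf A\mathbf u-\mathbb E\mathbf u^\top\mathbf A\mathbf u|^4\le K\,\mathbb Eu_1^8\,(\operatorname{tr}\mathbf A\mathbf A^*)^2$ for every nonrandom $\mathbf A$.

**(HS)** The Helffer–Sjöstrand formula (Davies, 1995, Section 2.2). Let $f\in C_c^\infty(\mathbb R)$ be real, and let $\omega\in C_c^\infty(\mathbb R)$ be real, even and equal to $1$ near $0$. For an integer $\ell\ge1$ and $z=x+iy$, set
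$$d\rho(z)=\frac1\pi\,\partial_{\bar z}\Big[\omega(y)\sum_{j=0}^\ell f^{(j)}(x)\frac{(iy)^j}{j!}\Big]dx\,dy.$$
Then $f(\lambda)=\int(\lambda-z)^{-1}d\rho(z)$ for real $\lambda$. The density of $\rho$ is compactly supported, is $O(\eta^\ell)$, and takes conjugate values at conjugate points.

### 4.2. Proof of Theorems 2.4 and 2.5

We first state four lemmas, which are proved in Sections 4.3–4.6.

**Lemma 4.1.** *There is a sequence $\delta_n\to0$ with the following property. Let $\mathbf A=\boldsymbol\Phi\mathbf A\boldsymbol\Phi$ and $\tilde{\mathbf A}=\boldsymbol\Phi\tilde{\mathbf A}\boldsymbol\Phi$ be nonrandom, complex symmetric, traceless and of norm at most $1$. Then $\varepsilon=\mathbf r_1^\top\mathbf A\mathbf r_1$ and $\tilde\varepsilon=\mathbf r_1^\top\tilde{\mathbf A}\mathbf r_1$ satisfy $\mathbb E\varepsilon=0$, $N\mathbb E|\varepsilon|^2\le K$, $N\mathbb E|\varepsilon|^3\le\delta_n$, and*
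$$\Big|N\mathbb E\varepsilon\tilde\varepsilon-\frac2N\operatorname{tr}\mathbf A\tilde{\mathbf A}-\frac{\kappa-3}N\sum_iA_{ii}\tilde A_{ii}\Big|\le\delta_n. \tag{8}$$

Since $pa^2=N$ and $a$ is bounded, Lemma 4.1 and (7) give
$$\mathbb E_k\xi_k=0,\qquad p\,\mathbb E_k\big(|\xi_k|^2+|\xi_k'|^2\big)\lesssim1,\qquad p\,\mathbb E_k\big(|\xi_k|^3+|\xi_k'|^3\big)\lesssim\delta_n. \tag{9}$$

**Lemma 4.2.** *For every sample and every nonreal $z$,*
$$\Big(v-\frac1w\Big)M=v'+\sum_{k=1}^p\frac{\xi_k}{1+\xi_k}. \tag{10}$$
*The function $M_k=N(m_k-s)-am_k'/(1+am_k)$ does not depend on $\mathbf r_k$, and*
$$M-M_k=-\frac{\xi_k'}{1+\xi_k}. \tag{11}$$
*Moreover, $v-w=(1+az)M/N$.*

**Lemma 4.3.** $\mathbb E|M|^2\lesssim1$.

**Lemma 4.4.** *Put*
$$\Gamma_n(z_1,z_2)=p\,\mathbb E_1[\xi_1(z_1)\xi_1(z_2)],\qquad \Gamma(z_1,z_2)=2\sum_{j\ge2}(w_1w_2)^j.$$
*These functions and their $z_2$-derivatives are $\lesssim1$. For fixed nonreal $z_1,z_2$,*
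$$\mathbb E|\Gamma_n-\Gamma|+\mathbb E|\partial_{z_2}(\Gamma_n-\Gamma)|\to0.$$

The theorems follow in three steps.

**Step 1. An equation for the characteristic function.** Let $f\in C_c^\infty(\mathbb R)$ be real. Choose $\rho$ in (HS) with $\ell$ larger than the finitely many exponents implicit in our uses of $\lesssim$. All those bounds can then be integrated against $|\rho|$. Write $\xi=\xi_1$ and
$$L=L_n(f)=\int M\,d\rho,\qquad L^{(1)}=\int M_1\,d\rho,\qquad \Delta=-\int\xi'\,d\rho.$$
The variable $L^{(1)}$ is real and independent of $\mathbf r_1$. Put $e=\exp(i\tau L)$, $e_1=\exp(i\tau L^{(1)})$ and $\varphi_n(\tau)=\mathbb Ee$. All estimates below are uniform for $\tau$ in a bounded real interval.

Let $\alpha=(\delta_n/p)^{1/3}$, so that $\|\xi\|_3,\|\xi'\|_3\lesssim\alpha$ by (9). By (11),
$$L-L^{(1)}=-\int\frac{\xi'}{1+\xi}\,d\rho=\Delta+\int\frac{\xi\xi'}{1+\xi}\,d\rho.$$
Taylor's formula, (7), and the inequalities of Minkowski and Hölder give
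$$\|e-e_1\|_3\le K\alpha,\qquad \|e-e_1(1+i\tau\Delta)\|_{3/2}\le K\alpha^2. \tag{12}$$
Fix a nonreal $z$ and expand:
$$\frac{e\,\xi}{1+\xi}=e_1(\xi+i\tau\xi\Delta-\xi^2)+\xi\{e-e_1(1+i\tau\Delta)\}-\xi^2(e-e_1)+\frac{e\,\xi^3}{1+\xi}.$$
By (12) and Hölder's inequality, each of the last three terms has $L^1$ norm $O(\alpha^3)=o(1/p)$. In the first term we integrate over $\mathbf r_1$, using $\mathbb E_1\xi=0$. This gives
$$p\,\mathbb E\frac{e\,\xi}{1+\xi}=-\mathbb E\Big[e_1\Big\{\Gamma_n(z,z)+i\tau\int\partial_\zeta\Gamma_n(z,\zeta)\,d\rho(\zeta)\Big\}\Big]+o(1).$$
By Lemma 4.4 and dominated convergence, we may replace $\Gamma_n$ by $\Gamma$. By (12), we may then replace $\mathbb Ee_1$ by $\varphi_n(\tau)$.

Now multiply (10) by $e$ and take expectations. The $p$ summands contribute equally. Since $v-w=(1+az)M/N$, Lemma 4.3 gives $\mathbb E|(v-w)M|\to0$ and, by Cauchy's formula, $\mathbb E|v'-w'|\to0$. Dividing by $w-1/w$, whose modulus is at least $\eta$, we obtain
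$$\mathbb E[eM(z)]=\varphi_n(\tau)\Big\{b(z)+i\tau\int C(z,\zeta)\,d\rho(\zeta)\Big\}+o(1), \tag{13}$$
where
$$b(z)=\frac{w'-\Gamma(z,z)}{w-1/w},\qquad C(z_1,z_2)=-\frac{\partial_{z_2}\Gamma(z_1,z_2)}{w_1-1/w_1}.$$

**Step 2. The mean and the variance.** Let $\psi_j=w(-w)^j/(1-w^2)$. By (2) and the series for the Poisson kernel,
$$\frac1{a+2\cos\theta-z}=\frac w{1+2w\cos\theta+w^2}=\psi_0+2\sum_{j\ge1}\psi_j\cos j\theta. \tag{14}$$
Using $w'=w^2/(1-w^2)$, we find
$$b=\frac{w(w'-2w^2)}{1-w^2}=\sum_{j\ge1}\psi_{2j}-2\psi_2, \tag{15}$$
$$C(z_1,z_2)=2w_1'w_2'\sum_{j\ge2}j(w_1w_2)^{j-1}=2\sum_{j\ge2}j\,\psi_j(z_1)\psi_j(z_2). \tag{16}$$
By (7), the sums of the absolute values of the terms are $\lesssim1$, so these series may be integrated termwise. By (14) and (HS), $\int\psi_j\,d\rho$ is $\gamma_j(f)$ with $a$ in place of $a_0$. These Fourier coefficients are $O(j^{-2})$ uniformly in $a$. Hence
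$$\int b\,d\rho\to\mu(f),\qquad \iint C\,d\rho\,d\rho\to\sigma_f^2:=2\sum_{j\ge2}j\gamma_j(f)^2.$$

By Lemma 4.3, the error in (13) is $\lesssim1$. We may therefore integrate (13) against $\rho$ by dominated convergence:
$$\varphi_n'(\tau)=i\,\mathbb E[eL]=\{i\mu(f)-\tau\sigma_f^2\}\varphi_n(\tau)+o(1).$$
Thus $\varphi_n(\tau)\exp\{-i\tau\mu(f)+\tau^2\sigma_f^2/2\}$ equals $1$ at $\tau=0$, and its derivative tends to zero locally uniformly. It follows that
$$L_n(f)\xrightarrow{d}\mathcal N(\mu(f),\sigma_f^2)\qquad\text{for every real }f\in C_c^\infty(\mathbb R).$$

**Step 3. Outliers and general test functions.** Given $U\supset I$, choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $I$. Then $\gamma_j(\chi)=0$ for $j\ge1$, so $L_n(\chi)\to0$ in probability by Step 2. For large $n$, we have $N\int\chi f^{c_N}\,dx=N\wedge p$, and (4) gives
$$-L_n(\chi)=\sum_{j\le N\wedge p}\{1-\chi(\lambda_j)\}\ \ge\ \#\{j\le N\wedge p:\lambda_j\notin U\}.$$
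This proves Theorem 2.4.

A function $f$ as in Theorem 2.5 agrees with some $\tilde f\in C_c^\infty(\mathbb R)$ on an open interval containing $I$. By (4) and Theorem 2.4, $L_n(f)=L_n(\tilde f)$ with probability tending to one. So the conclusion of Step 2 holds for $f$. Linearity in $f$ and the Cramér–Wold device complete the proof of Theorem 2.5. ∎

### 4.3. Proof of Lemma 4.1

The coordinates of $\mathbf r=\mathbf r_1$ are exchangeable, so $\mathbb E\mathbf r\mathbf r^\top$ is a linear combination of $\mathbf I_n$ and $\mathbf 1_n\mathbf 1_n^\top$. It annihilates $\mathbf 1_n$ and has trace $1$. Hence it equals $\boldsymbol\Phi/N$, and $\mathbb E\varepsilon=0$.

In this proof, $\mathbf x\in\mathbb R^n$ is the first row of $\mathbf X$. For complex symmetric $\mathbf A$ with $\operatorname{tr}\mathbf A\mathbf A^*\le N$, put $Z_{\mathbf A}=(\mathbf x^\top\mathbf A\mathbf x-\operatorname{tr}\mathbf A)/\sqrt N$. We claim that the variables $|Z_{\mathbf A}|^2$, over all $n$ and all such $\mathbf A$, are uniformly integrable.

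To see this, let $u_i$ be $x_i1_{\{|x_i|\le R\}}$ minus its mean, and put $Z^R_{\mathbf A}=(\mathbf u^\top\mathbf A\mathbf u-\mathbb E\mathbf u^\top\mathbf A\mathbf u)/\sqrt N$. For each $R$, these variables are bounded in $L^4$ by (BS). The difference $Z_{\mathbf A}-Z^R_{\mathbf A}$ is the centered version of $(\mathbf x-\mathbf u)^\top\mathbf A(\mathbf x+\mathbf u)/\sqrt N$. Its terms, grouped by the index set $\{i,j\}$, are uncorrelated. Hence
$$\|Z_{\mathbf A}-Z^R_{\mathbf A}\|_2\le\sqrt2\,\|x_1-u_1\|_4\,\|x_1+u_1\|_4.$$
The right side tends to zero as $R\to\infty$, which proves the claim.

Now let $\mathbf A$ be as in the lemma. Since $\boldsymbol\Phi\mathbf x=\|\boldsymbol\Phi\mathbf x\|\,\mathbf r$, we have $\mathbf x^\top\mathbf A\mathbf x=(N+\sqrt NZ_{\boldsymbol\Phi})\,\varepsilon$. That is,
$$\sqrt N\,\varepsilon=Z_{\mathbf A}-\varepsilon Z_{\boldsymbol\Phi}. \tag{17}$$
Put $W=|Z_{\mathbf A}|+|Z_{\boldsymbol\Phi}|$. Since $|\varepsilon|\le1$, (17) gives $|\varepsilon|\le\min(1,W/\sqrt N)$. Therefore $N\mathbb E|\varepsilon|^2\le\mathbb EW^2\le K$, and
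$$\max\big(N\mathbb E|\varepsilon|^3,\ \mathbb E|\varepsilon Z_{\boldsymbol\Phi}|^2\big)\le\mathbb E\big[W^2\min(1,W/\sqrt N)\big].$$
By uniform integrability, the right side tends to zero uniformly in $\mathbf A$. By (17), it follows that $N\mathbb E\varepsilon\tilde\varepsilon-\mathbb EZ_{\mathbf A}Z_{\tilde{\mathbf A}}\to0$ uniformly. Finally, expanding the product gives
$$N\,\mathbb EZ_{\mathbf A}Z_{\tilde{\mathbf A}}=2\operatorname{tr}\mathbf A\tilde{\mathbf A}+(\kappa-3)\sum_iA_{ii}\tilde A_{ii},$$
which proves (8). ∎

### 4.4. Proof of Lemma 4.2

By (1), $\frac1p\sum_k\mathbf r_k\mathbf r_k^\top=\boldsymbol\Phi+a\mathbf B_n$. Multiplying by $\mathbf Q$ and taking traces would give $v$ after normalizing correctly; precisely, since $a^2=N/p$, formula (1) reads $\frac Np\sum_k\mathbf r_k\mathbf r_k^\top=\boldsymbol\Phi+a\mathbf B_n$, and this is the form we use. It gives
$$v=\frac1N\operatorname{tr}\{(\boldsymbol\Phi+a\mathbf B_n)\mathbf Q\}=a+(1+az)m.$$
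By (2), $v-w=(1+az)(m-s)$.

We compute $1+(z+v)m$ in two ways. Subtracting $1+(z+w)s=0$ and using (2),
$$1+(z+v)m=(m-s)\{z+v+(1+az)s\}=(m-s)(v-1/w).$$
On the other hand, by (6),
$$a\{1+(z+v)m\}=(1+am)v-m=\frac1p\sum_k\frac{q_k-m}{1+aq_k}.$$
Multiply by $N/a=ap$, write $q_k-m=(q_k-m_k)+(m_k-m)$, and use (6) again:
$$\Big(v-\frac1w\Big)M=\sum_k\frac{a(q_k-m_k)}{1+aq_k}+\frac1p\sum_k\frac{q_k'}{(1+aq_k)^2}=\sum_k\frac{\xi_k}{1+\xi_k}+v'.$$
This is (10). By (6), $M-M_k=am_k'/(1+am_k)-aq_k'/(1+aq_k)$. This is minus the logarithmic derivative of $1+\xi_k$, which proves (11). ∎

### 4.5. Proof of Lemma 4.3

By (ES), (11), (7) and (9),
$$\mathbb E|M-\mathbb EM|^2\le p\,\mathbb E\Big|\frac{\xi_1'}{1+\xi_1}\Big|^2\lesssim1.$$
Taking expectations in (10) and using $\mathbb E\xi_1=0$,
$$\Big(\mathbb Ev-\frac1w\Big)\mathbb EM=\mathbb Ev'-p\,\mathbb E\frac{\xi_1^2}{1+\xi_1}-\mathbb E[v(M-\mathbb EM)]\lesssim1.$$
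Since $|\mathbb Ev-1/w|\ge\eta$ by (7), we conclude that $\mathbb EM\lesssim1$. ∎

### 4.6. Proof of Lemma 4.4

The bounds follow from (7) and (9). By Cauchy's formula and bounded convergence, it suffices to prove $\mathbb E|\Gamma_n-\Gamma|\to0$. By (8) and $pa^2=N$,
$$\Gamma_n=\frac2N\operatorname{tr}\mathbf A_1(z_1)\mathbf A_1(z_2)+\frac{\kappa-3}N\sum_i\mathbf A_1(z_1)_{ii}\,\mathbf A_1(z_2)_{ii}+O(\delta_n).$$

*The trace term.* Put $u=m_1/(1+am_1)$. The resolvent identity gives
$$\frac1N\operatorname{tr}\mathbf A_1(z_1)\mathbf A_1(z_2)=\frac{u(z_1)-u(z_2)}{z_1-z_2}-u(z_1)u(z_2),$$
where the quotient means $u'(z_1)$ if $z_1=z_2$. Since $u-w=(m_1-s)/\{(1+am_1)(1+as)\}$, Lemma 4.3, (6) and (7) give $\mathbb E|u-w|\lesssim1/N$. Cauchy's formula then gives $\mathbb E|u'-w'|\to0$. So we may replace $u$ by $w$, and by (3) the right side becomes $\Gamma/2$.

*The diagonal term.* It suffices to show that $\frac1n\sum_i\mathbb E|\mathbf A_1(z)_{ii}|^2\to0$ for fixed $z$. The entries $D_i=(\mathbf Q_1)_{ii}$ are identically distributed, by exchangeability of the observations. Their average is $\bar D=Nm_1/n=m_1\Phi_{ii}$. Hence
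$$\frac1n\sum_i\mathbb E|(\mathbf A_1)_{ii}|^2\lesssim\frac1n\sum_i\mathbb E|D_i-\bar D|^2\le\mathbb E|D_1-\mathbb ED_1|^2.$$
Let $\mathbf Q_{12}$ be the resolvent with both $\mathbf r_1$ and $\mathbf r_2$ deleted. By (ES) and the rank-one formula,
$$\mathbb E|D_1-\mathbb ED_1|^2\lesssim pa^2\,\mathbb E|(\mathbf Q_{12}\mathbf r_2)_1|^4\lesssim N\sup_{\mathbf h}\mathbb E(\mathbf h^\top\mathbf r_2)^4.$$
Here $\mathbf h$ ranges over real unit vectors in $\mathcal H$, and we have split the first row of $\mathbf Q_{12}$ into real and imaginary parts. Apply (8) with $\mathbf A=\tilde{\mathbf A}=\mathbf h\mathbf h^\top-\boldsymbol\Phi/N$, for which $\operatorname{tr}\mathbf A^2\le1$. This gives
$$N\mathbb E(\mathbf h^\top\mathbf r_2)^4=N\mathbb E\varepsilon^2+\frac1N\le\frac KN+\delta_n\to0.\qquad∎$$

### 4.7. Proof of Corollary 2.6

It remains only to translate the formulas.

*The centering.* Let $\nu=N/n$, so that $c_n=\nu/a^2$. By (2) and (3), $as\Lambda=w/a-1$ and $1-(1+az)s^2=s(1-w^2)/w$. Substitution gives
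$$l_n=\frac1{as},\qquad g_n=1-\frac{aw}\nu,\qquad h_nd_n=-\frac{\nu w}{a(1-w^2)},\qquad -\frac{a^{-3}}{\Lambda-l_n/(as)}=\frac{sw}{a(1-w^2)}.$$
The terms of order $1/a$ in (5) cancel, leaving
$$\Theta_n=-\frac w{1-w^2}\Big\{\nu g_n^2(2s^2-s')+\frac{\nu g_n}{1+az}-\frac{sw}\nu\Big\}-\frac1z+\frac a{1+az}.$$
All factors are bounded on $\mathcal C$ for large $n$, so setting $\nu=1$ costs $O(1/n)$. With $g_n=1-aw$, we have
$$g_ns=w,\qquad g_n^2s'=w',\qquad \frac{g_n}{1+az}-sw=\frac{1-w^2}{1+az}.$$
By (15) and (2), uniformly on $\mathcal C$,
$$\Theta_n=b-s-\frac1z+O(1/n). \tag{18}$$
By (14) and Cauchy's formula, $-\frac1{2\pi i}\oint f\psi_j\,dz$ is $\gamma_j(f)$ with $a$ in place of $a_0$. Therefore
$$\frac1{2\pi i}\oint_{\mathcal C}f\Theta_n\,dz=-\mu(f)+\int f\,dF^{c_N}-f(0)+o(1),$$
and $G_n(f)=L_n(f)-\mu(f)+o(1)$.

*The covariance.* Take $a=a_0$ in (3), and write $s_i=s_c(z_i)$. Then
$$\frac{s_i'}{(1+a_0s_i)^2}=w_i',\qquad \frac{s_1's_2'}{(s_1-s_2)^2}=\frac{w_1'w_2'}{(w_1-w_2)^2},\qquad \frac1{(z_1-z_2)^2}=\frac{w_1'w_2'(1-w_1^2)(1-w_2^2)}{(w_1-w_2)^2(1-w_1w_2)^2}.$$
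Since $(1-w_1w_2)^2-(1-w_1^2)(1-w_2^2)=(w_1-w_2)^2$, we get $\mathcal K=2w_1'w_2'\{(1-w_1w_2)^{-2}-1\}$. This is the series (16), and termwise integration gives $2\sum_{j\ge2}j\gamma_j(f)\gamma_j(g)$. ∎

*Verification of Remark 1.* Let $c=\infty$, so that $a\to0$. Then (18) tends to $(s_c^3+s_c-s_c's_c)/(s_c^2-1)-1/z$, which is the limit stated by JZL. The printed version of (5) exceeds ours by
$$-\frac1{a(1+az-a^4s^2)}-\frac{sw}{a(1-w^2)}=-\frac{1+w'}a+O(1).$$
For $f(x)=x$ we have $L_n(f)=\mu(f)=0$ and $\frac1{2\pi i}\oint z(1+w')\,dz=1$. The printed version would thus give $G_n(f)=-\sqrt{c_N}+O(1)$.
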